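\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\ac}{\mathcal A}
\newcommand{\bc}{\mathcal B}
\newcommand{\ec}{\mathcal E}
\newcommand{\ic}{\mathcal I}
\newcommand{\vi}{\vec{\mathcal I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{^{(n)}}

\title{On the proportion of exceptional encodings of multivariate sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give upper and lower bounds on the proportion of coordinate-wise encodings of a finite-valued random vector whose output entropy is below a given level. The bounds match up to additive constants that depend only on the number of encoded coordinates, and they need no assumption on the source. Kupsa showed that, for sources with the asymptotic equipartition property, the encodings whose entropy-rate profile is more than $\eps$ away from a certain convolution have proportion at most $\exp(-e^{\delta n})$ for a small $\delta>0$. We determine the best $\delta$ for all but finitely many $\eps$. When finite, it is the entropy rate of one of the coordinates. For every asymptotically mean stationary source over a finite alphabet, ergodic or not, we find the typical profile and, for all but countably many $\eps$, the best $\delta$. For i.i.d.\ sources with non-uniform marginals and fixed output rates, and for almost every $\eps$ with finite $\delta$, we find the logarithm of the proportion up to a constant factor.
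\end{abstract}

\maketitle

\section{Introduction}

Separate encoding of correlated sources is a basic operation in multi-terminal information theory and in the study of the entropy region. Suppose that $\ell$ of the $k$ coordinates of a source are mapped, each on its own, into prescribed alphabets. Two questions arise: which entropy profile do most encodings produce, and how many encodings fail to produce it?

Mat\'u\v s \cite{Mat07} showed that encodings of long i.i.d.\ blocks can approach the convolution of the profile of the source with the modular polymatroid given by the output alphabets; see \cite{MC16} for applications. Mat\'u\v s and Kupsa \cite{MK10} proved for bivariate ergodic sources that only a doubly exponentially small proportion of encodings miss the convolution. Kupsa \cite{Kup20} extended this to any number of coordinates and to all sources with the asymptotic equipartition property (AEP). For block length $n$ and tolerance $\eps n$, his bound on the proportion is $\exp(-e^{\delta n})$, with $\delta$ of order $(\eps/121)^{2^\ell}$ for a fixed source.

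The literature on random binning mostly treats the error averaged over the maps, see e.g.\ \cite{YAG14}. The closest result on exceptional maps is due to Yang \cite[Theorem 4.2]{Yan14}. For general sources, and for rates interior to the region where the outputs can be made uniform and independent, he bounds the proportion of maps that fail in total variation. His exponent $\delta$ is any number below the least spectral inf-entropy rate of an encoded coordinate. The bounds in \cite{Kup20} and \cite[Theorem 4.2]{Yan14} are both one-sided.

Our main results are Theorems \ref{thm:main}, \ref{thm:scheme} and \ref{thm:aep}. Theorem \ref{thm:main} estimates the proportion of encodings with small output entropy from both sides by one variational problem, for every source and all output alphabets. It implies a version of Kupsa's explicit bound that needs no equipartition (Theorem \ref{thm:universal}). Theorem \ref{thm:scheme} gives the exact exponent $\delta$, outside a countable set of tolerances, whenever the normalized information functions converge in mean and the output rates converge. This covers all asymptotically mean stationary (a.m.s.) processes over finite alphabets, including non-ergodic ones, whose typical profile need not be the convolution of the entropy rates. Theorem \ref{thm:aep} has the hypotheses of \cite{Kup20} and shows that there the exponent is a step function of $\eps$, never smaller than $\eps/\ell$ or than the least entropy rate of an encoded coordinate. In the first example of \cite{Kup20}, the exponent guaranteed there is below $10^{-8}$, and the true one is $\frac32\ln2$. Finally, Theorem \ref{thm:iid} adds the terms of order $\sqrt n$ and $\ln n$ for i.i.d.\ sources, under a non-degeneracy condition.

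Several ingredients come from earlier work. Encoding one coordinate at a time is the scheme of \cite{Mat07,Kup20}. Working with information functions in place of entropies is the information-spectrum method \cite{Han03,Yan14}. Conditioning on a rare event and applying the chain rule goes back to Marton \cite{Mar86}. Kozma and Samotij \cite{KS23} used it to describe lower tails by a variational problem, in the spirit of \cite{CD16}. The picture of a conditioned random function as one with some values frozen is known in cryptography as presampling \cite{Unr07,CDGS18}. The step specific to this paper is Lemma \ref{lem:key}. It replaces the colouring lemma of \cite{Mat07} and holds for a random map with an \emph{arbitrary} distribution, so we can apply it to a map drawn from the exceptional set itself.

\section{Information profile and convolution}

We keep most of the notation of \cite{Kup20}, whose statements we cite by their numbers in the arXiv version. For a finite-valued random variable $Z$ with distribution $\PP_Z$, let $\ic(Z)$ be the random variable $-\ln\PP_Z(Z)$, and let $\ic(Z|Y)=\ic(Z,Y)-\ic(Y)$. The entropy and the mean fluctuation are
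$$H(Z)=\EE\,\ic(Z),\qquad M(Z)=\EE|\ic(Z)-H(Z)|.$$
Write $\hat k=\{1,\dots,k\}$, $\hat 0=\emptyset$, and let $\tilde k$ be the power set of $\hat k$. For $X=(X_i)_{i\le k}$ and $X_I=(X_i)_{i\in I}$, the \emph{information profile} is the random point $\vi(X)=(\ic(X_I))_{I\in\tilde k}$. Its mean is the entropy profile $\vec H(X)$. Put $M'(X)=\max_I M(X_I)$. For $u\in\RR^{\tilde k}$ we abbreviate $u_{\{i\}}$ to $u_i$. We call $u$ monotone if $u_K\le u_I$ for $K\subset I$. The information profile is monotone.

Fix $1\le\ell\le k$. The convolution of $u\in\RR^{\tilde k}$ with $c\in\RR^\ell$ is
$$(u*c)_I=\min_{J\subset I\cap\hat\ell}\Big(u_{I\setminus J}+\sum_{j\in J}c_j\Big),\qquad I\in\tilde k.$$
It is non-decreasing, concave and positively homogeneous in $(u,c)$, and
\begin{equation}\label{eq:lip}
|(u*c)_I-(u'*c')_I|\le\max_{J\subset I\cap\hat\ell}|u_{I\setminus J}-u'_{I\setminus J}|+\sum_{i\le\ell}|c_i-c'_i|.
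\end{equation}
For $S\subset\hat\ell$, let $c^S$ be $c$ with the entries in $S$ replaced by zero. If $u$ is monotone, then
\begin{equation}\label{eq:zero}
(u*c^S)_I=(u*c)_{I\setminus S},
\end{equation}
because on the left, adding $I\cap S$ to $J$ does not increase the minimized expression.

If $u$ is a polymatroid, for instance a limit of normalized entropy profiles, and $c\ge0$, then $w=u*c$ satisfies
\begin{equation}\label{eq:sub}
0\le w_I-w_{I\setminus S}\le w_S,\qquad I\in\tilde k,\ S\subset\hat\ell.
\end{equation}
The first inequality follows from \eqref{eq:zero}. For the second, the union of the minimizers for $I\setminus S$ and $I\cap S$ gives $w_I\le w_{I\setminus S}+w_{I\cap S}$, and $w_{I\cap S}\le w_S$ by the first.

\section{Multivariate random variables}

Let $X_i$ take values in a finite set $\ac_i$, $i\le k$. Let $\bc_i$, $i\le\ell$, be non-empty finite sets, and put $\beta_i=\ln|\bc_i|$. An \emph{encoding} is a family $f=(f_i)_{i\le\ell}$ of maps $f_i:\ac_i\to\bc_i$, and $\ec_\ell$ is the set of all encodings. For $i>\ell$ we let $f_i$ be the identity. We write $f_I(X_I)=(f_i(X_i))_{i\in I}$ and $f(X)=f_{\hat k}(X)$. For a family $c=(c_i)_{i\le\ell}$ of functions $c_i:\ac_i\to\RR$, put $c(X)=(c_i(X_i))_{i\le\ell}$.

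We begin with an upper bound valid for every encoding. It is a pointwise form of \cite[Proposition 1]{Kup20}, proved by a standard change of measure.

\begin{pro}\label{pro:upper}
Let $f\in\ec_\ell$. Suppose that there are probabilities $q_i$ on $\bc_i$ with $q_i(f_i(a))\ge e^{-c_i(a)}$ for all $i\le\ell$ and $a\in\ac_i$; this always holds for $c_i\equiv\beta_i$. Then, for every $I\in\tilde k$, the variable $\Delta=\ic(f_I(X_I))-(\vi(X)*c(X))_I$ satisfies
$$\EE\Delta\le\ell\ln2,\qquad \EE\Delta^+\le\ell\ln3.$$
\end{pro}

\begin{proof}
Put $Z=f_I(X_I)$. For $J\subset I\cap\hat\ell$ consider the probability
$$q^J(z)=\PP(Z_{I\setminus J}=z_{I\setminus J})\prod_{j\in J}q_j(z_j).$$
We have $-\ln q^J(Z)\le\ic(X_{I\setminus J})+\sum_{j\in J}c_j(X_j)$, so $e^\Delta\le\sum_J q^J(Z)/\PP_Z(Z)$. Each summand has mean at most one. Hence $\EE e^\Delta\le2^\ell$ and $\EE e^{\Delta^+}\le1+2^\ell\le3^\ell$, and Jensen's inequality applies.
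\end{proof}

Let $p_I(y)$ be the proportion of $f\in\ec_\ell$ with $H(f_I(X_I))\le y$. One way to lower the entropy is to allow the symbol $a\in\ac_i$ only a fraction $e^{-d_i(a)}$ of the output alphabet. Accordingly, a \emph{deficit} is a family $d=(d_i)_{i\le\ell}$ of functions $d_i:\ac_i\to[0,\beta_i]$, and we define
\begin{gather*}
|d|=\sum_{i\le\ell}\sum_{a\in\ac_i}d_i(a),\qquad
\Phi_I(d)=\EE\big(\vi(X)*(\beta-d(X))\big)_I,\\
\Gamma_I(y)=\min\{|d| : \Phi_I(d)\le y\}.
\end{gather*}
We use the conventions $\min\emptyset=\inf\emptyset=\ln(1/0)=\ln\infty=\infty$. The next theorem says that, up to constants, there is no cheaper way to lower the entropy. All theorems are proved in the last section.

\begin{thm}\label{thm:main}
For every finite-valued $X$, all output alphabets, every $I\in\tilde k$ and every $y\in\RR$,
$$\Gamma_I(y+8\ell^2)-2\ \le\ \ln\frac1{p_I(y)}\ \le\ \Gamma_I(y-3\ell).$$
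\end{thm}

The constants involve neither the distribution of $X$ nor the sizes of the alphabets. The theorem is meant for deviations that are large compared with $\ell^2$. Its first consequence is the following explicit bound.

\begin{thm}\label{thm:universal}
For every finite-valued $X$ and every $\tau\ge0$, all encodings except for a proportion of at most $2^k\exp(2-e^\tau)$ satisfy
\begin{equation}\label{eq:universal}
\EE\big|\ic(f_I(X_I))-(\vi(X)*\beta)_I\big|\le\ell\tau+13\ell^2,\qquad I\in\tilde k.
\end{equation}
With $R=\ell\tau+13\ell^2+2^\ell M'(X)$, these encodings also satisfy
$$M'(f(X))\le2R,\qquad\big\|\vec H(f(X))-\vec H(X)*\beta\big\|_{\max}\le R.$$
\end{thm}

For comparison, \cite[Theorem 2]{Kup20} assumes $0<\eps\le1$, $\delta=(\eps/121)^{2^\ell}$ and $\delta H\ge\max\{2\ln2,M'(X)\}$. Then
$$13\ell^2+2^\ell M'(X)\le(10\ell^2+2^\ell)\delta H\le\eps H/4,$$
and $\tau=\eps H/(4\ell)$ gives $2R\le\eps H$. So the conclusion of that theorem fails for a proportion of at most
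$$2^k\exp\big(2-e^{\eps H/(4\ell)}\big)$$
of the encodings, in place of $\ell2^{k-1}\exp\big(-\frac{\ln2}2e^{\delta H}+\sum_i\beta_i+2H\big)$.

The coefficient $\ell$ of $\tau$ in \eqref{eq:universal} cannot be lowered. Let $k=\ell$, let the $X_i$ be independent and uniform on $N$ points, and let $|\bc_i|=N$. The constant encodings have proportion at least $\exp(-\ell N\ln N)$, and for them the left side of \eqref{eq:universal} with $I=\hat k$ is $\ell\ln N$. A smaller coefficient would contradict this for $\tau=(1+\gamma)\ln N$, small $\gamma>0$ and large $N$.

\section{Asymptotic scheme}

Keep $\ell\le k$ fixed. Consider finite-valued vectors $X\un=(X\un_i)_{i\le k}$ on a common probability space, and output alphabets with logarithmic sizes $\beta\un=(\beta\un_i)_{i\le\ell}$. We assume that
\begin{equation}\label{eq:hyp}
\frac{\beta\un}n\to b\in\RR^\ell,\qquad\frac{\vi(X\un)}n\to\eta\quad\text{in }L^1,
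\end{equation}
where $\eta$ is a \emph{random} point of $\RR^{\tilde k}$. Put $w=\EE(\eta*b)$, and let $P_n(\eps)$ be the proportion of encodings of $X\un$ with
\begin{equation}\label{eq:bad}
\Big\|\frac{\vec H(f(X\un))}n-w\Big\|_{\max}>\eps.
\end{equation}
For $t\ge0$ define
$$S_t=\{i\le\ell:\eta_i\le t\},\qquad L(t)=\max_{I\in\tilde k}\big(w_I-\EE(\eta*b)_{I\setminus S_t}\big).$$
Thus $L(t)$ is the largest loss caused by erasing the encoded coordinates whose information rate is at most $t$. By \eqref{eq:zero}, $L$ is non-decreasing. Its generalized inverses
$$\delta_-(\eps)=\inf\{t\ge0:L(t)\ge\eps\},\qquad\delta_+(\eps)=\inf\{t\ge0:L(t)>\eps\}$$
differ only if $L$ equals $\eps$ on an interval, hence for at most countably many $\eps$.

\begin{thm}\label{thm:scheme}
Under \eqref{eq:hyp}, for every $\eps>0$,
$$\frac\eps\ell\le\delta_-(\eps)\le\liminf_{n\to\infty}\frac1n\ln\ln\frac1{P_n(\eps)}\le\limsup_{n\to\infty}\frac1n\ln\ln\frac1{P_n(\eps)}\le\delta_+(\eps).$$
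\end{thm}

The assumptions $\vec H(X\un)/n\to h$ and $M'(X\un)/n\to0$ of \cite[Theorem 3]{Kup20} say precisely that the second limit in \eqref{eq:hyp} exists and equals the constant $h$. That theorem also asks for equipartition of the output. We therefore let $P'_n(\eps)$ be the proportion of encodings that satisfy \eqref{eq:bad} or $M'(f(X\un))>\eps n$.

\begin{thm}\label{thm:aep}
Let $\vec H(X\un)/n\to h$, $M'(X\un)/n\to0$ and $\beta\un/n\to b$. Put $w=h*b$, and number the encoded coordinates so that $h_1\le\dots\le h_\ell$.
\begin{enumerate}
\item[(a)] If $j\le\ell$ and $w_{\widehat{j-1}}<\eps<w_{\hat j}$, then
$$\lim_{n\to\infty}\frac1n\ln\ln\frac1{P_n(\eps)}=\lim_{n\to\infty}\frac1n\ln\ln\frac1{P'_n(\eps)}=h_j.$$
\item[(b)] If $\eps>w_{\hat\ell}$, then $P'_n(\eps)=0$ for all large $n$.
\item[(c)] Suppose that $h_1<h_i$ for $2\le i\le\ell$ and that $0<\eps<w_1$. Let $N_n(\theta)$ be the least size of a set $T$ with $\PP(X\un_1\in T)\ge\theta$. If $0<\theta<\eps/w_1<\theta'<1$, then for all large $n$,
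$$\beta\un_1N_n(\theta)\le\ln\frac1{P_n(\eps)}\le\beta\un_1N_n(\theta').$$
\end{enumerate}
\end{thm}

At the at most $\ell$ remaining values $\eps=w_{\hat j}>0$, monotonicity in $\eps$ places the lower and upper limits between the exponents on the two sides. Part (c) shows that Theorem \ref{thm:main} can give even the leading constant. If in (c) the variable $X\un_1$ is uniform on $\ac\un_1$, then
$$\ln\frac1{P_n(\eps)}\sim\frac{\eps}{w_1}\,|\ac\un_1|\,\ln|\bc\un_1|.$$

One point matters when comparing with \cite[Theorem 3]{Kup20}. The arXiv version prints the exponent $(\min\{\eps,h_{\hat k}\}/(121h_{\hat k}))^{2^\ell}$. Its proof takes $H=H(X\un)$ and so yields this number multiplied by $h_{\hat k}$. By (a), the factor cannot be dropped when $h_{\hat k}$ is very small. With the factor, that exponent is at most $121^{-2^\ell}\eps$, whereas $h_j\ge\max\{h_1,\eps/\ell\}$ in (a).

\section{Encodings of a.m.s.\ processes and i.i.d.\ processes}

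Let $\XX=(X(n))_{n\ge1}$ be a process with values in a product of $k$ finite sets, and let $X\un_i=(X_i(1),\dots,X_i(n))$. The process is a.m.s.\ if the Ces\`aro averages of the shifts of its distribution converge on every measurable set. The limit is its \emph{mean}. We use the following form of the Shannon--McMillan theorem.

\begin{pro}[{\cite{GK80}, \cite[Theorem 4.1]{Gra11}}]\label{pro:gk}
For an a.m.s.\ process over a finite alphabet, $\frac1n\ic(X(1),\dots,X(n))$ converges in $L^1$. The limit is the entropy rate of the ergodic component of the mean that is determined by the realization. In particular, it is constant if the mean is ergodic.
\end{pro}

Each sub-process $(X_I(n))_{n\ge1}$ of an a.m.s.\ process is a.m.s., and it has ergodic mean if the whole process does. Applying Proposition \ref{pro:gk} to each of them gives the next statement.

\begin{cor}
Let $\XX$ be a.m.s.\ and $\beta\un/n\to b$. Then \eqref{eq:hyp} holds and Theorem \ref{thm:scheme} applies. If the mean is ergodic, Theorem \ref{thm:aep} applies with $h$ the entropy-rate profile of $\XX$.
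\end{cor}

Within one step of Theorem \ref{thm:aep}(a), the exponent does not depend on $\eps$. For i.i.d.\ sources the dependence appears in the next term.

\begin{thm}\label{thm:iid}
Let $\XX$ be i.i.d., $h=\vec H(X(1))$, $\beta\un=nb+O(\sqrt n)$ and $w=h*b$. Fix $j\le\ell$ and put
$$S^-=\{i\le\ell:h_i<h_j\},\qquad S^0=\{i\le\ell:h_i=h_j\}.$$
Assume that no $X_i(1)$ with $i\in S^0$ is uniform on its support. Let $(g_i)_{i\in S^0}$ be a centred Gaussian vector with the covariance of $(\ic(X_i(1)))_{i\in S^0}$, and define
$$\Sigma_z=S^-\cup\{i\in S^0:g_i\le z\},\qquad\Lambda(z)=\max_{I\in\tilde k}\big(w_I-\EE\,w_{I\setminus\Sigma_z}\big).$$
If $\eps=\Lambda(z)$ and $\Lambda$ has a positive derivative at $z$, then
$$\ln\ln\frac1{P_n(\eps)}=nh_j+z\sqrt n+\frac12\ln n+O(1).$$
Such a $z$ exists for almost every $\eps\in(w_{S^-},w_{S^-\cup S^0})$.
\end{thm}

We close the section with two examples. The first is from \cite[Section 5]{Kup20}: the simple random walk on $\mathbb Z_8\times\mathbb Z_8$ started at the origin, with each coordinate of the path encoded into $2^n$ colours. Here $h_1=h_2=\frac32\ln2$, $h_{\hat2}=2\ln2$ and $w_I=|I|\ln2$. Passing to increments is a bijection on each coordinate, so it preserves $P_n(\eps)$, and it makes the source i.i.d. The information function of one coordinate of an increment equals $\ln2$ or $2\ln2$ with equal probabilities. Hence $\Lambda(z)=2\ln2\cdot\mathcal N(2z/\ln2)$, where $\mathcal N$ is the standard normal distribution function. For every $0<\eps<2\ln2$ we obtain
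$$\ln\ln\frac1{P_n(\eps)}=\frac{3\ln2}2\,n+\frac{\ln2}2\,\mathcal N^{-1}\Big(\frac\eps{2\ln2}\Big)\sqrt n+\frac12\ln n+O(1).$$

The second example is stationary but not ergodic. Let $k=\ell=1$. Choose a coin at random so that its entropy $\eta_1$ is uniform on $[0,\ln2]$, toss it repeatedly, and let $b=\frac12\ln2$. The convolution of the entropy rate with $b$ is $\frac12\ln2$, but a typical encoding has entropy rate $w_1=\EE\min\{\eta_1,b\}=\frac38\ln2$. Since $L(t)=t^2/(2\ln2)$ for $t\le b$, the exact exponent is $\sqrt{2\eps\ln2}$ for $0<\eps<\frac18\ln2$.

\section{Properties of the variational problem}

We return to a single vector $X$. The first lemma shows that an optimal deficit may be taken to collapse some symbols completely and, with at most one exception, to leave the others free.

\begin{lem}\label{lem:vertex}
For $s\ge0$, the minimum of $\Phi_I$ over the deficits with $|d|\le s$ is attained at a $d$ such that $d_i(a)\in\{0,\beta_i\}$ for all pairs $(i,a)$ but at most one.
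\end{lem}

\begin{proof}
The function $\Phi_I$ is continuous and concave, so its minimum over this polytope is attained at a vertex. If two entries of $d$ lie strictly inside their intervals, a small amount can be moved between them in either direction, so $d$ is not a vertex.
\end{proof}

A natural choice is to collapse the most probable symbols. For $\tau\ge0$ put
\begin{gather*}
T_i(\tau)=\{a\in\ac_i:\PP(X_i=a)\ge e^{-\tau}\},\qquad S(\tau)=\{i\le\ell:\ic(X_i)\le\tau\},\\
\Psi_I(\tau)=\EE(\vi(X)*\beta)_{I\setminus S(\tau)}.
\end{gather*}
Note that $|T_i(\tau)|\le e^\tau$, and that $i\in S(\tau)$ exactly when $X_i\in T_i(\tau)$. Let $d^\tau_i$ be $\beta_i$ on $T_i(\tau)$ and zero elsewhere. By \eqref{eq:zero}, $\Phi_I(d^\tau)=\Psi_I(\tau)$.

\begin{lem}\label{lem:threshold}
For every $\tau\ge0$, every $I\in\tilde k$ and every deficit $d$,
\begin{align}
\Phi_I(d)&\ge\Psi_I(\tau)-e^{-\tau}|d|,\label{eq:thr1}\\
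\Psi_I(\tau)&\ge\Phi_I(0)-\ell\tau-\ell\ln3.\label{eq:thr2}
\end{align}
\end{lem}

\begin{proof}
By monotonicity and \eqref{eq:lip},
$$\Phi_I(d)\ge\Phi_I(\max\{d,d^\tau\})\ge\Phi_I(d^\tau)-\sum_{i\le\ell}\sum_{a\notin T_i(\tau)}\PP(X_i=a)\,d_i(a),$$
which gives \eqref{eq:thr1}.

Put $\Delta=(\vi(X)*\beta)_I-(\vi(X)*\beta)_{I\setminus S(\tau)}$. Let $J$ be a minimizer in the second convolution, $C=I\cap S(\tau)$ and $K=I\setminus(J\cup C)$. Using the same $J$ in the first convolution, we get $\Delta\le\ic(X_{K\cup C})-\ic(X_K)$. Therefore
$$e^\Delta\le\sum_{J,C}\mathbf 1\{C\subset S(\tau)\}\exp\big(\ic(X_{K\cup C})-\ic(X_K)\big),$$
where the sum is over the at most $3^\ell$ pairs of disjoint sets $J,C\subset I\cap\hat\ell$, and $K=I\setminus(J\cup C)$. The mean of a summand is at most
$$\sum_{x_K}\PP(X_K=x_K)\prod_{i\in C}|T_i(\tau)|\le e^{\ell\tau}.$$
Jensen's inequality gives \eqref{eq:thr2}.
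\end{proof}

\section{Proofs of main theorems}

We first treat one coordinate. The values of the random map below may be non-uniform and dependent. The role of $\ln|\bc|$ is taken by the information that each value carries given the preceding ones.

\begin{lem}\label{lem:key}
Let $Z,Y$ be finite-valued, with $Z$ taking values in a finite linearly ordered set $\ac$. Let $G$ be a random map from $\ac$ to a finite set $\bc$, independent of $(Z,Y)$. Put $c(a)=\ic\big(G(a)\,\big|\,(G(a'))_{a'<a}\big)$ and
$$\xi=\min\{\ic(Z,Y),\ \ic(Y)+c(Z)\}-\ic\big(G(Z),Y\,\big|\,G\big).$$
Then $\EE e^{\xi/3}\le2$.
\end{lem}

\begin{proof}
Subtracting $\ic(Y)$ from all three terms and conditioning on $Y$, we may assume that $Y$ is constant. Let $p$ be the distribution of $Z$. Let $m(a)$ be the $p$-mass of $\{a':G(a')=G(a)\}$, let $m_<(a)$ be the mass of its part with $a'<a$, and put $m_\le(a)=m_<(a)+p(a)$. Then $e^\xi=U_1U_2$, where
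$$U_1=\frac{m(Z)}{m_\le(Z)},\qquad U_2=m_\le(Z)\min\Big\{\frac1{p(Z)},e^{c(Z)}\Big\}\le1+m_<(Z)e^{c(Z)}.$$

Fix $G$ and one of its fibres, of mass $m$. Summing over the symbols of positive probability in this fibre, we have
$$\sum_a p(a)\Big(\frac m{m_\le(a)}\Big)^{1/2}\le\int_0^m\Big(\frac mt\Big)^{1/2}dt=2m.$$
Adding over the fibres gives $\EE U_1^{1/2}\le2$.

Next fix $a$ and condition on $(G(a'))_{a'<a}$. Let $r$ be the conditional distribution of $G(a)$, and let $\mu(v)$ be the $p$-mass of $\{a'<a:G(a')=v\}$. The conditional mean of $m_<(a)e^{c(a)}$ is
$$\sum_{v:\,r(v)>0}r(v)\,\frac{\mu(v)}{r(v)}\le1.$$
Since $Z$ is independent of $G$, we get $\EE U_2\le2$. By H\"older's inequality,
$$\EE e^{\xi/3}\le\big(\EE U_1^{1/2}\big)^{2/3}(\EE U_2)^{1/3}\le2.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The left inequality.} We may assume that the set
$$\mathcal F=\{f\in\ec_\ell:H(f_I(X_I))\le y\}$$
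is non-empty. Put $s=\ln(1/p_I(y))$, and let $F$ be uniform on $\mathcal F$ and independent of $X$. Order each $\ac_i$ linearly and the pairs $(i,a)$ lexicographically. Let $c_i(a)\ge0$ be the conditional information function of $F_i(a)$ given the values of $F$ at all earlier pairs. By the chain rule, $\sum_{i,a}c_i(a)=\ln|\mathcal F|$, that is,
\begin{equation}\label{eq:chain}
\sum_{i,a}(\beta_i-c_i(a))=s.
\end{equation}
Define a random deficit, which is a function of $F$, by
$$D_i(a)=(\beta_i-c_i(a)-\ln4)^+.$$
We shall find a realization with $|D|\le s+2$ and $\Phi_I(D)\le y+8\ell^2$.

We first bound $|D|$. By \eqref{eq:chain},
$$e^{(|D|-s)/2}=\prod_{i,a}\max\Big\{e^{-(\beta_i-c_i(a))/2},\frac12\Big\}.$$
Given the values of $F$ before $(i,a)$, let $r$ be the conditional distribution of $F_i(a)$, and put $\lambda_v=|\bc_i|\,r(v)$. The conditional mean of the factor indexed by $(i,a)$ is
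$$\frac1{|\bc_i|}\sum_{v\in\bc_i}\max\Big\{\sqrt{\lambda_v},\frac{\lambda_v}2\Big\}\le\frac1{|\bc_i|}\sum_{v\in\bc_i}\frac{1+\lambda_v}2=1.$$
Thus the product has mean at most one, and Markov's inequality gives
\begin{equation}\label{eq:size}
\PP(|D|>s+2)\le e^{-1}.
\end{equation}

We now bound $\Phi_I(D)$. For $0\le j\le\ell$ and $K\in\tilde k$ put
$$V^j=(F_1(X_1),\dots,F_j(X_j),X_{j+1},\dots,X_k),\qquad u^j_K=\ic(V^j_K|F).$$
Since $X$ is independent of $F$, we have $u^j_K=\ic(V^j_K|F_1,\dots,F_j)$ and $u^0=\vi(X)$. Let $\mathcal K$ be the family of sets $K$ with $I\setminus\hat\ell\subset K\subset I$. For $K\in\mathcal K$ and $j\in K\cap\hat\ell$ put
$$\xi_{j,K}=\min\big\{u^{j-1}_K,\ u^{j-1}_{K\setminus\{j\}}+c_j(X_j)\big\}-u^j_K.$$
Conditionally on $F_1,\dots,F_{j-1}$, Lemma \ref{lem:key} applies with $Z=X_j$, $Y=V^{j-1}_{K\setminus\{j\}}$ and $G=F_j$. Hence $\EE e^{\xi_{j,K}/3}\le2$. Let $\zeta_j$ be the maximum of zero and of the at most $2^{\ell-1}$ variables $\xi_{j,K}$. Then $\EE e^{\zeta_j/3}\le1+2^\ell\le3^\ell$. By Jensen's inequality, $\zeta=\sum_{j\le\ell}\zeta_j$ has mean at most $3\ell^2\ln3$. As $\zeta\ge0$,
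\begin{equation}\label{eq:error}
\PP\big(\EE(\zeta|F)>6\ell^2\ln3\big)\le\tfrac12.
\end{equation}

If $j\notin K$, then $u^j_K=u^{j-1}_K$. So induction on $j$ yields
$$u^j_K\ge\min_{J\subset K\cap\hat j}\Big(u^0_{K\setminus J}+\sum_{i\in J}c_i(X_i)\Big)-\sum_{i\le j}\zeta_i,\qquad K\in\mathcal K.$$
Take $j=\ell$ and $K=I$, and use $c_i(a)\ge\beta_i-D_i(a)-\ln4$. This gives
$$u^\ell_I\ge\big(\vi(X)*(\beta-D(X))\big)_I-\ell\ln4-\zeta.$$
Given $F=f$, the mean of the left side is $H(f_I(X_I))\le y$. Therefore
$$\Phi_I(D)\le y+\ell\ln4+\EE(\zeta|F).$$
Since $e^{-1}+\frac12<1$, some realization of $F$ avoids the events in both \eqref{eq:size} and \eqref{eq:error}. As $6\ln3+\ln4<8$, its deficit shows that $\Gamma_I(y+8\ell^2)\le s+2$.

\emph{The right inequality.} We may assume that $s=\Gamma_I(y-3\ell)$ is finite. By Lemma \ref{lem:vertex}, there is a deficit $d$ with $|d|\le s$ and $\Phi_I(d)\le y-3\ell$ such that each $d_i$ takes at most three values. Identify $\bc_i$ with $\{1,\dots,|\bc_i|\}$, and put
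$$m_i(a)=\big\lceil e^{\beta_i-d_i(a)}\big\rceil\le\min\big\{|\bc_i|,\,2e^{\beta_i-d_i(a)}\big\}.$$
The encodings with $f_i(a)\le m_i(a)$ for all $(i,a)$ have proportion at least $e^{-|d|}\ge e^{-s}$. Let $q_i$ be the average of the uniform distributions on $\{1,\dots,m\}$ over the at most three values $m$ of $m_i$. Each of these encodings satisfies $q_i(f_i(a))\ge\frac16e^{d_i(a)-\beta_i}$. Proposition \ref{pro:upper} with $c_i=\beta_i-d_i+\ln6$, together with \eqref{eq:lip}, gives
$$H(f_I(X_I))\le\Phi_I(d)+\ell\ln12\le y.$$
Hence $p_I(y)\ge e^{-s}$.
\end{proof}

Combining the left inequality of Theorem \ref{thm:main} with \eqref{eq:thr1}, and the right one with the deficit $d^\tau$, we get the form used below.

\begin{cor}\label{cor:tails}
For $\tau\ge0$, $x>0$ and $I\in\tilde k$,
\begin{align}
p_I\big(\Psi_I(\tau)-x-8\ell^2\big)&\le\exp(2-xe^\tau),\label{eq:few}\\
p_I\big(\Psi_I(\tau)+3\ell\big)&\ge\exp\Big(-\sum_{i\le\ell}\beta_i|T_i(\tau)|\Big).\label{eq:many}
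\end{align}
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Put $\Delta_I=\ic(f_I(X_I))-(\vi(X)*\beta)_I$. By \eqref{eq:few} with $x=1$ and \eqref{eq:thr2}, all encodings except for a proportion of at most $2^k\exp(2-e^\tau)$ satisfy
$$-\EE\Delta_I=\Phi_I(0)-H(f_I(X_I))\le\ell\tau+\ell\ln3+1+8\ell^2,\qquad I\in\tilde k.$$
For these encodings, Proposition \ref{pro:upper} gives
$$\EE|\Delta_I|=2\EE\Delta_I^+-\EE\Delta_I\le\ell\tau+3\ell\ln3+1+8\ell^2\le\ell\tau+13\ell^2.$$
By \eqref{eq:lip}, $\EE|(\vi(X)*\beta)_I-(\vec H(X)*\beta)_I|\le2^\ell M'(X)$. So $\ic(f_I(X_I))$ is within $R$ of the constant $(\vec H(X)*\beta)_I$ in $L^1$, which implies the two remaining inequalities.
\end{proof}

In the remaining proofs, $p_I$, $\Phi_I$, $\Gamma_I$, $\Psi_I$, $T_i(\tau)$ and $S(\tau)$ refer to $X\un$ and $\beta\un$. Under \eqref{eq:hyp} we have $\Phi_I(0)/n\to w_I$ by \eqref{eq:lip}. By Proposition \ref{pro:upper}, for large $n$ no encoding has $H(f_I(X\un_I))>n(w_I+\eps)$. Thus, for large $n$,
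\begin{equation}\label{eq:sandwich}
p_I(y)\le P_n(\eps)\le\sum_{K\in\tilde k}p_K\big(n(w_K-\eps)\big)\qquad\text{whenever }y<n(w_I-\eps).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
Call $t>0$ regular if $\PP(\eta_i=t)=0$ for all $i\le\ell$. All but countably many $t$ are regular. For regular $t$ we have $\PP(S(nt)\ne S_t)\to0$. Together with \eqref{eq:lip}, \eqref{eq:hyp} and the integrability of $\eta$, this gives
\begin{equation}\label{eq:limit}
\frac{\Psi_I(nt)}n\to\EE(\eta*b)_{I\setminus S_t},\qquad\max_I\Big(w_I-\frac{\Psi_I(nt)}n\Big)\to L(t).
\end{equation}
By \eqref{eq:thr2}, $L(t)\le\ell t$ for regular $t$, and by monotonicity for all $t\ge0$. Hence $\delta_-(\eps)\ge\eps/\ell$.

Let $t<\delta_-(\eps)$ be regular. Then $L(t)<\eps$, so $n(w_I-\eps)\le\Psi_I(nt)-1-8\ell^2$ for all $I$ and large $n$. By \eqref{eq:few} and \eqref{eq:sandwich}, $P_n(\eps)\le2^k\exp(2-e^{nt})$. Thus the lower limit is at least $t$.

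Let $t>\delta_+(\eps)$ be regular. Then $L(t)>\eps$, so $\Psi_I(nt)+3\ell<n(w_I-\eps)$ for some $I$ and all large $n$. By \eqref{eq:many} and \eqref{eq:sandwich}, $\ln(1/P_n(\eps))\le e^{nt}\sum_i\beta\un_i$. Thus the upper limit is at most $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aep}]
Here $\eta=h$, and $L(t)=w_{S_t}$ by \eqref{eq:sub}, the maximum being attained at $I=S_t$.

We start with a claim in which all error terms are uniform in $f$. Let $S\subset\hat\ell$ and $w_S<\eps$. If $n$ is large and
\begin{equation}\label{eq:good}
H(f_K(X\un_K))\ge nw_K-o(n)\qquad\text{for all $K\in\tilde k$ disjoint from $S$},
\end{equation}
then $f$ is not counted in $P'_n(\eps)$. To see this, put $\rho_I=\ic(f_I(X\un_I))/n$. Proposition \ref{pro:upper} and \eqref{eq:lip} give $\EE(\rho_I-w_I)^+=o(1)$ for every $I$. For $K=I\setminus S$ we have $\rho_I\ge\rho_K$, so
$$\EE(w_K-\rho_I)^+\le\EE(w_K-\rho_K)^+=w_K-\EE\rho_K+\EE(\rho_K-w_K)^+\le o(1).$$
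Hence $\rho_I$ is within $o(1)$ in $L^1$ of a variable with values in $[w_K,w_I]$. By \eqref{eq:sub}, this interval has length at most $w_S$. So both $|\EE\rho_I-w_I|$ and $\EE|\rho_I-\EE\rho_I|$ are at most $w_S+o(1)<\eps$, which proves the claim.

(a) If $t<h_j$, then $S_t\subset\widehat{j-1}$ and $L(t)<\eps$. If $t\ge h_j$, then $S_t\supset\hat j$ and $L(t)>\eps$. Thus $\delta_-(\eps)=\delta_+(\eps)=h_j$. Theorem \ref{thm:scheme} gives the limit for $P_n$ and shows that $h_j\ge\eps/\ell>0$. Since $P'_n\ge P_n$, only the lower limit for $P'_n$ remains. Take a regular $t<h_j$ and $S=\widehat{j-1}$. By \eqref{eq:limit}, $\Psi_K(nt)/n\to w_K$ for $K$ disjoint from $S$. By \eqref{eq:few} with $x=1$, condition \eqref{eq:good} holds except for a proportion of at most $2^k\exp(2-e^{nt})$. By the claim, this bounds $P'_n(\eps)$ for large $n$. Now let $t$ increase to $h_j$.

(b) Apply the claim with $S=\hat\ell$. Every encoding satisfies \eqref{eq:good}, because $f_K$ is the identity and $w_K=h_K$ when $K\cap\hat\ell=\emptyset$.

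(c) Both $h_1$ and $b_1$ are positive, since $w_1=\min\{h_1,b_1\}>0$. For $T\subset\ac\un_1$, let $d^T$ be the deficit with $d^T_1=\beta\un_1\mathbf 1_T$ and $d^T_i=0$ for $i\ge2$. By \eqref{eq:lip} and \eqref{eq:zero}, uniformly in $T$,
\begin{equation}\label{eq:single}
\Phi_I(d^T)=nw_I-n\,\PP(X\un_1\in T)\,(w_I-w_{I\setminus\{1\}})+o(n).
\end{equation}
Take $I=\{1\}$ and a set $T$ that attains $N_n(\theta')$. Then $y=\Phi_I(d^T)+3\ell$ is below $n(w_1-\eps)$ for large $n$. Theorem \ref{thm:main} and \eqref{eq:sandwich} give the upper bound.

For the lower bound, put $s=\beta\un_1N_n(\theta)+k+2$. Fix any $I$, let $d$ be the minimizer from Lemma \ref{lem:vertex}, and let $T=\{a:d_1(a)>0\}$. Since $\beta\un_1\to\infty$, we have $|T|\le N_n(\theta)+1$ for large $n$. Every set of fewer than $N_n(\theta)$ symbols has probability below $\theta$, and the largest atom of $X\un_1$ tends to zero because $\ic(X\un_1)/n\to h_1>0$. Hence $\PP(X\un_1\in T)\le\theta+o(1)$.

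If $\ell\ge2$, choose $h_1<t'<t<h_2$. For large $n$ we have $N_n(\theta)\le|T_1(nt')|\le e^{nt'}$, so
$$\sum_{i=2}^\ell\EE\,d_i(X\un_i)\le\sum_{i=2}^\ell\beta\un_i\,\PP\big(\ic(X\un_i)\le nt\big)+se^{-nt}=o(n).$$
For $\ell=1$ this sum is empty. By monotonicity, \eqref{eq:lip}, \eqref{eq:single} and \eqref{eq:sub},
$$\Phi_I(d)\ge\Phi_I(d^T)-o(n)\ge n(w_I-\theta w_1)-o(n)>n(w_I-\eps)+8\ell^2.$$
Therefore $\Gamma_I(n(w_I-\eps)+8\ell^2)\ge s$ for every $I$. Theorem \ref{thm:main} and \eqref{eq:sandwich} give $P_n(\eps)\le2^ke^{2-s}\le\exp(-\beta\un_1N_n(\theta))$.
\end{proof}

The last proof uses the multivariate Berry--Esseen theorem \cite{Ben03}: for bounded i.i.d.\ random vectors, the centred sum divided by $\sqrt n$ and its Gaussian limit give every convex set the same probability up to $O(n^{-1/2})$, uniformly in the set. A singular covariance is covered by restricting to its range. The count of probable symbols at the end is the classical one behind Strassen's expansion \cite{Str62}.

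\begin{proof}[Proof of Theorem \ref{thm:iid}]
Each $g_i$ has positive variance, so $\Lambda$ is Lipschitz. It is non-decreasing, and by \eqref{eq:sub} its limits at $-\infty$ and $+\infty$ are $w_{S^-}$ and $w_{S^-\cup S^0}$. A Lipschitz function maps the set where its derivative is zero or undefined to a null set. This proves the last assertion.

Now let $\eps=\Lambda(z)$ and $\Lambda'(z)>0$. Since $\Lambda\ge0$, we have $\eps>0$. From $\EE\|\vi(X\un)-nh\|_{\max}=O(\sqrt n)$ and \eqref{eq:lip} we get, uniformly in $\tau$,
$$\Psi_I(\tau)=n\,\EE\,w_{I\setminus S(\tau)}+O(\sqrt n).$$
Put $\tau_a=nh_j+z\sqrt n+a$ for $|a|\le\sqrt n$. This is positive for large $n$, because $X_j(1)$ is not constant. By Chebyshev's inequality, $S(\tau_a)\setminus S^0=S^-$ with probability $1-O(1/n)$. Prescribing $S(\tau_a)\cap S^0$ confines $(\ic(X\un_i))_{i\in S^0}$ to a product of half-lines. By the Berry--Esseen theorem, the distributions of $S(\tau_a)$ and $\Sigma_{z+a/\sqrt n}$ therefore differ by $O(n^{-1/2})$. So there is a constant $C>0$, independent of $a$, such that for large $n$,
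$$\Big|\max_I\big(nw_I-\Psi_I(\tau_a)\big)-n\Lambda\big(z+a/\sqrt n\big)\Big|\le C\sqrt n.$$
Fix $A=(C+2)/\Lambda'(z)$. Then $n\Lambda(z\pm A/\sqrt n)=n\eps\pm(C+2)\sqrt n+o(\sqrt n)$. Hence, for large $n$,
\begin{align*}
n(w_I-\eps)&\le\Psi_I(\tau_{-A})-\sqrt n-8\ell^2&&\text{for every }I,\\
n(w_I-\eps)&>\Psi_I(\tau_A)+3\ell&&\text{for some }I.
\end{align*}
Corollary \ref{cor:tails} with $x=\sqrt n$, together with \eqref{eq:sandwich}, gives
$$\sqrt n\,e^{\tau_{-A}}-2-k\ln2\le\ln\frac1{P_n(\eps)}\le\sum_{i\le\ell}\beta\un_i|T_i(\tau_A)|.$$

Since $\beta\un_i=O(n)$, it remains to show that $|T_i(\tau_A)|=O(e^{\tau_A}/\sqrt n)$. If $\ic(X_i(1))$ is not constant, the Berry--Esseen theorem shows that $\ic(X\un_i)$ falls in any unit interval with probability $O(n^{-1/2})$, uniformly in the interval. Thus
$$|T_i(\tau)|\le\sum_{m\ge0}e^{\tau-m}\,\PP\big(\tau-m-1<\ic(X\un_i)\le\tau-m\big)=O(e^\tau/\sqrt n).$$
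If $\ic(X_i(1))$ is constant, then $h_i\ne h_j$ by assumption. For large $n$, the set $T_i(\tau_A)$ is then empty if $h_i>h_j$, and it has $e^{nh_i}$ elements if $h_i<h_j$. The required bound holds in both cases. So $\ln(1/P_n(\eps))$ lies between two positive constant multiples of $\sqrt n\,e^{nh_j+z\sqrt n}$.
\end{proof}

\end{document}
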